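# How perceived information grows with memory inaccuracy in complex networks

Claude

*Autonomous unpublished manuscript*

**A person who watches a random walk on a network is commonly modeled as blurring its transitions over time, and the resulting Kullback–Leibler (KL) divergence is used to score how efficiently the network communicates. Can a blurrier memory ever lower this divergence? Here we prove that it cannot, for exponential or power-law memory, on any finite strongly connected network, even a weighted and directed one. For exponential memory the law has a sharp form: the (possibly fractional) length of the directed cycle with the same divergence never decreases as memory degrades. This gives a ceiling on the divergence in terms of the mutual information between consecutive stimuli, attained exactly by layered rings. We derive a second ceiling for undirected networks, which in the unweighted case depends only on the entropy and the number of edges. Finally, we show that the KL divergence is, up to scale, the only $f$-divergence that orders observers in this way at every node.**

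Sequences of words, notes and concepts can be described as random walks on networks. Lynn, Papadopoulos, Kahn and Bassett [1] proposed to measure the information in such a sequence from the viewpoint of the person receiving it. Their observer replaces the true transition matrix $P$ by the estimate

$$\hat P_\eta=(1-\eta)\sum_{t\ge 0}\eta^tP^{t+1}=(1-\eta)P(I-\eta P)^{-1},\tag{1}$$

a form that also arises from errors in recall [2] and in reinforcement learning [3]. The observer perceives $S(P)+D_{\rm KL}(P\|\hat P_\eta)$ bits per transition: the entropy of the walk plus an inefficiency. This framework has since been used to design networks for teaching [4] and to analyze music [5].

The parameter $\eta$ is interpreted as a person's inaccuracy, and fitted values span the whole unit interval. This interpretation presumes that a larger $\eta$ produces worse expectations. Ref. [1] anticipates as much and observes it in several network families, but it is not evident from Eq. (1). Raising $\eta$ moves weight onto long walks, and long walks can end on true neighbors more often than short ones do. Might some network be easier for a forgetful person than for an accurate one? Might a partial memory even be worse than none? We answer both questions and then quantify how fast the inefficiency must grow.

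## Greater inaccuracy never lowers perceived information

Throughout, networks are finite and strongly connected, and they may be weighted or directed unless we say otherwise. We write $\pi$ for the stationary distribution, $\langle\cdot\rangle$ for the average over transitions $i\to j$ with weights $\pi_iP_{ij}$, and $D(\eta)=D_{\rm KL}(P\|\hat P_\eta)$. The extreme observers are $\hat P_0=P$ and $\hat P_1$, whose rows all equal $\pi$.

Two examples show what can go wrong. First, a transition with $P_{ij}<\pi_j$ is less surprising at $\eta=1$ than at $\eta=0$, so no ordering holds edge by edge. Second, consider an observer who averages $P,\dots,P^m$ over a sliding window. On a star, this observer has divergence $1$ bit for $m=2$ but only $\log\frac32\approx0.58$ bits for $m=3$. More blurring can therefore help.

We show that it never helps in either of the parametric families of ref. [1]. These are the exponential model of Eq. (1) and the power-law model $\hat P=\zeta(\alpha)^{-1}\sum_{t\ge0}(t+1)^{-\alpha}P^{t+1}$.

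**Theorem 1.** *Let $\hat P$ and $\hat P'$ be the expectations of two observers of the same network. Suppose that they are*

*(i) exponential, with $0\le\eta<\eta'\le1$; or*

*(ii) power-law, with $\alpha>\alpha'>1$; or*

*(iii) mixtures $\int\hat P_\eta\,d\mu$ and $\int\hat P_\eta\,d\mu'$, where $\mu,\mu'$ are probability measures on $(0,1)$ and $\mu'$ has a nondecreasing density with respect to $\mu$.*

*Then, at every node $i$,*

$$\sum_{j:\,P_{ij}>0}P_{ij}\,\frac{\hat P'_{ij}}{\hat P_{ij}}\le1.\tag{2}$$

The proof is in Supplementary Sec. 3. By Jensen's inequality, Eq. (2) gives $-\sum_jP_{ij}\log\hat P'_{ij}\ge-\sum_jP_{ij}\log\hat P_{ij}$. After every stimulus, then, the less accurate observer perceives at least as much information on average. In particular, $D_{\rm KL}(P\|\hat P')\ge D_{\rm KL}(P\|\hat P)$.

Equation (2) also controls fluctuations. By Markov's inequality, the less accurate observer is less surprised by $b$ or more bits on at most a fraction $2^{-b}$ of transitions. Moreover, the inequality is linear in $\hat P'$. A group of less accurate observers therefore cannot overtake a more accurate one by averaging their expectations.

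## A sharp law for the growth of inefficiency: Effective period

To say how quickly the divergence grows, we need a family of reference networks. A *ring of $n$ layers* has its nodes partitioned into layers $V_1,\dots,V_n$. From any node of $V_\ell$, the walk moves into $V_{\ell+1}$ (cyclically) with a distribution that depends only on $\ell$. Directed cycles are rings, complete bipartite networks are rings of two layers, and a ring of one layer produces independent stimuli.

On the edges of a ring, $\hat P_{ij}/P_{ij}=(1-\eta)/(1-\eta^n)$. Accordingly, we define the *effective period* $n(\eta)\ge1$ of an arbitrary network by

$$D(\eta)=\log\frac{1-\eta^{\,n(\eta)}}{1-\eta},\qquad 0<\eta<1.\tag{3}$$

We also set $\nu=2^{\mathcal I}$, where $\mathcal I=\langle\log(P_{ij}/\pi_j)\rangle$ is the mutual information between consecutive stimuli.

**Theorem 2.** *Under exponential memory, $n(\eta)$ is constant for rings and strictly increasing for all other networks. It tends to $\nu$ as $\eta\to1$. Consequently, $D(\eta)$ is strictly increasing unless the stimuli are independent, and for $0<\eta<1$,*

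$$D(\eta)\le\log\frac{1-\eta^{\nu}}{1-\eta},\tag{4}$$

*with equality if and only if the network is a ring.*

The proof is in Supplementary Sec. 4. The theorem lets one observer's experience constrain that of all others. For example, a divergence of $\log\frac74\approx0.81$ bits at $\eta=0.5$ corresponds to an effective period of $3$. Whatever the topology, the divergence at $\eta=0.8$ must then be at least $\log2.44\approx1.29$ bits. The directed triangle shows that this figure cannot be improved.

Rings are also extremal under power-law memory, where we obtain

$$D_{\rm KL}\le\log\zeta(\alpha)-\log\sum_{m\ge0}(1+m\nu)^{-\alpha}.\tag{5}$$

The upper bounds $-\log(1-\eta)$ and $\log\zeta(\alpha)$ of ref. [1] are the $\nu\to\infty$ limits of Eqs. (4) and (5).

## High entropy forces low divergence

An undirected network cannot be a ring of more than two layers, which suggests that it obeys a different ceiling.

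**Theorem 3.** *For every undirected (possibly weighted) network under exponential memory with $0<\eta<1$,*

$$D(\eta)\le-\log\left(1-\eta+\frac{\eta^2}{\nu-1+\eta}\right).\tag{6}$$

*Complete bipartite networks attain this bound. For fixed $\eta$, there is also a sequence of unweighted undirected networks with $\nu\to\infty$ that attains it up to $O(\nu^{-2})$.*

The proof is in Supplementary Sec. 5. For comparison, the approximation in ref. [1] for dense Erdős–Rényi networks is $-\log(1-\eta+\eta/\nu)$, with $\nu\approx N/\langle k\rangle$. For large $\nu$, the least efficient undirected networks replace $\eta/\nu$ by $\eta^2/\nu$.

In an unweighted undirected network with $E$ edges and entropy $S$, one has $\nu=2E/4^{S}$ (Methods). At fixed $E$, raising the entropy therefore lowers the ceiling.

This connects two findings of ref. [1], namely that real networks have both higher entropy and lower divergence than fully randomized versions. For the eight networks in Table 1, the first finding implies the second. Every connected unweighted undirected network with the same $E$ and $S$ beats the randomized value, however its edges are arranged. The comparisons with degree-preserving randomizations in ref. [1] hold $\nu$ fixed, and are not explained by this effect.

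**Table 1 | Real networks whose entropy guarantees low divergence.**

| Network | $E$ | $S$ | $\nu$ | $D_{\rm KL}^{\rm real}$ | Ceiling (6) | $D_{\rm KL}^{\rm rand}$ |
|---|---|---|---|---|---|---|
| 2004 Election blogs | 13,484 | 5.78 | 8.93 | 1.36 | 1.87 | 2.01 |
| Jazz | 2,742 | 5.09 | 4.73 | 0.94 | 1.55 | 1.61 |
| Thriller | 446 | 4.03 | 3.34 | 0.76 | 1.31 | 1.38 |
| Hard Day's Night | 212 | 3.62 | 2.80 | 0.49 | 1.17 | 1.21 |
| Bohemian Rhapsody | 961 | 5.01 | 1.85 | 0.55 | 0.77 | 0.95 |
| Africa | 163 | 3.41 | 2.89 | 0.84 | 1.19 | 1.29 |
| Mozart, Sonata No 11 | 354 | 3.91 | 3.13 | 0.83 | 1.26 | 1.28 |
| Beethoven, Sonata No 23 | 900 | 4.86 | 2.13 | 0.65 | 0.91 | 0.96 |

Entropies and divergences are in bits, with $\eta=0.8$. The values of $E$, $S$, $D_{\rm KL}^{\rm real}$ and $D_{\rm KL}^{\rm rand}$ are taken from ref. [1].

## The ordering of observers singles out the KL divergence

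Monotonicity laws for Markov chains usually hold for all $f$-divergences $D_\phi(p\|q)=\sum_jq_j\phi(p_j/q_j)$, where $\phi$ is convex on $(0,\infty)$ and $\phi(1)=0$. The ordering of observers is an exception.

**Theorem 4.** *Suppose that, for every undirected network on five nodes with positive weights on all edges and self-loops, the divergence $D_\phi$ of each row of $P$ from the corresponding row of $\hat P_\eta$ is nondecreasing in $\eta$. Then $D_\phi$ is a nonnegative multiple of the KL divergence.*

The proof is in Supplementary Sec. 6. Under total variation, Hellinger, $\chi^2$ or reversed KL divergence, there is thus a network and a stimulus for which the blurrier memory predicts better.

## Conclusions and outlook

Within the model of ref. [1], the parameter $\eta$ ranks observers in the same order on every network. The divergence grows at least as fast as that of a ring, and it is capped by a function of the mutual information alone.

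Several questions remain. Equation (4) is attained only at integer $\nu$, and we do not know the exact maximum between integers. Theorem 4 concerns individual nodes, so other divergences might still be monotone after averaging over the network. Finally, our results describe expectations after long exposure to a sequence. Early in learning, blurring can improve an estimate [4], and it would be useful to know how much exposure is needed before the ordering sets in.

## Methods

**Conventions.** The matrix $P$ is stochastic and irreducible, and distributions are row vectors. We use $\log$ for base two and $\ln$ for base $e$. The divergence is $D_{\rm KL}(P\|\hat P)=\langle\log(P_{ij}/\hat P_{ij})\rangle$. An undirected network has symmetric weights $G_{ij}$ and $P_{ij}=G_{ij}/\sum_kG_{ik}$, so that $\pi_iP_{ij}=\pi_jP_{ji}$.

**Evaluating the ceiling.** In an unweighted undirected network with degrees $k_i$, every edge has $P_{ij}/\pi_j=2E/(k_ik_j)$. Since $\langle\log k_i\rangle=\langle\log k_j\rangle=S$, we obtain $\mathcal I=\log2E-2S$. Table 1 applies this formula to the published values, treating the networks as unweighted. Rounding of $S$ changes each ceiling by less than $0.01$ bits.

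---

# Supplementary Information

## 1 Introduction

Section 2 places the results among earlier work. Sections 3, 4, 5 and 6 prove Theorems 1, 2, 3 and 4, respectively. Apart from standard facts about finite Markov chains, the only outside result we use is a graph construction of Alon, which establishes the sharpness of Theorem 3.

## 2 Previous work

### 2.1 Inefficiency of human expectations

Ref. [1] gives the network-independent upper bounds quoted above, an expansion for small $\eta$ in terms of triangles, and approximations for random network ensembles. Kulkarni et al. [5] extend the expansion to directed networks. Qian et al. [4] reduce the divergence numerically by reweighting the network shown to the learner. We know of no earlier proof of monotonicity for general networks, and no earlier ceiling in terms of $\nu$.

### 2.2 Markov chains and information inequalities

Each row of $\hat P_\eta$ is a personalized PageRank vector, with damping factor $\eta$, whose seed is the corresponding row of $P$. The dependence of PageRank on damping has been studied analytically [6], and KL divergences between PageRank vectors have been examined numerically [7]. Our proofs of Eq. (2) and of the monotonicity of $n(\eta)$ apply to any seed distribution.

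The classical second law for Markov chains says that the divergence between two evolving distributions cannot increase [8]. Its differential form is Eq. (8) below. Our problem differs because the first argument of the divergence stays fixed.

The case of a seed concentrated on one node $j$ is classical. The renewal equation then gives $\eta^{n(\eta)}=\mathbb E\,\eta^T$, where $T$ is the return time to $j$. Monotonicity follows from the power mean inequality, and the limit $1/\pi_j$ is Kac's formula [9]. Theorem 2 extends these facts to seeds spread over many nodes, where that renewal identity is unavailable.

Three further ingredients have precedents. Inequalities of the form (2) characterize log-optimal portfolios [10]. The sign properties in Eq. (9) are finite versions of known facts about reciprocals and quotients of generating functions of Hausdorff moment sequences [11, 12]. Equation (14) is a case of the classical recovery inequality (ref. [13], Eq. (17)). We include proofs of the last two. For other characterizations of the KL divergence among $f$-divergences, see ref. [14].

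## 3 Ordering of observers

Let $L=I-P$ and $R_x=(I+xL)^{-1}$ for $x\ge0$. With $x=\eta/(1-\eta)$, we have

$$R_x=(1-\eta)(I-\eta P)^{-1},\qquad \hat P_\eta=PR_x,\qquad I-R_x=xLR_x.\tag{7}$$

For $x>0$, the matrix $R_x$ is stochastic with positive entries. By the ergodic theorem its rows tend to $\pi$ as $x\to\infty$, so $\hat P_\eta$ is continuous on $[0,1]$.

### 3.1 Exponential memory

Let $a$ and $b$ be positive vectors and put $r_j=b_j/a_j$. Since $r_k-r_j\le r_k\ln(r_k/r_j)$,

$$\sum_j(aL)_jr_j=\sum_{k,j}a_kP_{kj}(r_k-r_j)\le\sum_{k,j}b_kP_{kj}\ln\frac{r_k}{r_j}=\sum_j(bL)_j\ln r_j.\tag{8}$$

**Lemma 1.** *Let $p$ be a distribution and $0<x<y$. Then $q=pR_x$ and $q'=pR_y$ satisfy $\sum_jp_jq'_j/q_j\le1$.*

*Proof.* Let $b=qR_y$, so that $y\,bL=q-b$. Equation (8) with $a=q$ gives

$$\sum_j(qL)_j\frac{b_j}{q_j}\le\frac1y\sum_j(q_j-b_j)\ln\frac{b_j}{q_j}\le0.$$

Put $\theta=x/y$. From $p=q(I+xL)$ and $I+xL=\theta(I+yL)+(1-\theta)I$, we obtain $q'=\theta q+(1-\theta)b$. The vector $p-q=x\,qL$ has zero sum, so

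$$\sum_jp_j\frac{q'_j}{q_j}-1=\sum_j(p_j-q_j)\frac{q'_j}{q_j}=x(1-\theta)\sum_j(qL)_j\frac{b_j}{q_j}\le0.\qquad\square$$

Taking $p$ to be row $i$ of $P$ proves Theorem 1(i) for $0<\eta<\eta'<1$. The endpoints follow by continuity.

### 3.2 Blurs at different time scales are positively correlated

**Lemma 2.** *For every positive distribution $q$ and all $x,y\ge0$,*

$$\sum_j\frac{(qLR_x)_j\,(qLR_y)_j}{q_j}\ge0.$$

*Proof.* By symmetry and continuity we may assume $0<x<y$. Let $a=qR_x$ and $b=qR_y$. The Cauchy–Schwarz inequality and Lemma 1, applied to the seed $q$, give

$$1=\Big(\sum_jb_j\Big)^2\le\Big(\sum_j\frac{q_jb_j}{a_j}\Big)\Big(\sum_j\frac{a_jb_j}{q_j}\Big)\le\sum_j\frac{a_jb_j}{q_j}.$$

By Eq. (7), $xy$ times the sum in the lemma equals $\sum_j(q_j-a_j)(q_j-b_j)/q_j=\sum_ja_jb_j/q_j-1$, which is nonnegative. $\square$

### 3.3 Mixtures and power-law memory

Suppose first that $\mu$ has finitely many atoms, with positive masses $\mu_k$ at time scales $0<x_1<\dots<x_m$. Let $\mu'$ have masses $\rho_k\mu_k$, where $\rho_k$ is nondecreasing. Define

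$$F(s)=\sum_k\frac{\mu_k}{1+x_ks},\qquad H(s)=\sum_k\frac{\rho_k\mu_k}{1+x_ks}.$$

Then $\hat P=PF(L)$, $\hat P'=PH(L)$, and $F(0)=H(0)=1$.

Between consecutive poles, $F$ has negative derivative and falls from $+\infty$ to $-\infty$. It therefore has a simple zero $s_\ell=-1/y_\ell$ with $x_\ell<y_\ell<x_{\ell+1}$, for each $\ell=1,\dots,m-1$. Its numerator has degree $m-1$, so there are no other zeros. At these zeros,

$$H(s_\ell)=H(s_\ell)-\rho_\ell F(s_\ell)=\sum_k\frac{(\rho_k-\rho_\ell)\mu_k}{1-x_k/y_\ell}\le0,$$

because every term is nonpositive. Partial fractions now give

$$\frac1{F(s)}=1+c_0s+\sum_{\ell=1}^{m-1}\frac{c_\ell\,s}{1+y_\ell s},\qquad\frac{H(s)}{F(s)}=1-\sum_{\ell=1}^{m-1}\frac{d_\ell\,s}{1+y_\ell s},\tag{9}$$

where

$$c_0=\Big(\sum_k\frac{\mu_k}{x_k}\Big)^{-1}>0,\qquad c_\ell=-\frac{y_\ell^2}{F'(s_\ell)}>0,\qquad d_\ell=\frac{y_\ell^2H(s_\ell)}{F'(s_\ell)}\ge0.$$

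The eigenvalues of $L$ have nonnegative real part, so we may substitute $L$ for $s$. For $q=pF(L)$ and $q'=pH(L)$, setting $y_0=0$, we obtain

$$p-q=\sum_{\ell\ge0}c_\ell\,qLR_{y_\ell},\qquad q'-q=-\sum_{\ell\ge1}d_\ell\,qLR_{y_\ell}.$$

Lemma 2 then yields

$$\sum_jp_j\frac{q'_j}{q_j}-1=\sum_j\frac{(p_j-q_j)(q'_j-q_j)}{q_j}\le0.$$

For general $\mu$ and $\mu'$, divide $(0,1)$ into equal intervals, discard those of zero $\mu$-mass, and move the mass of each remaining interval to its midpoint. The ratios of the resulting masses are nondecreasing. As the mesh shrinks, the discretized expectations converge to $\hat P$ and $\hat P'$, which have positive entries. This proves Theorem 1(iii).

Finally, the identity $\int_0^1\eta^t(\ln\frac1\eta)^{\alpha-1}d\eta=\Gamma(\alpha)(t+1)^{-\alpha}$ shows that power-law memory is the mixture with

$$d\mu_\alpha=\frac{(\ln\frac1\eta)^{\alpha-1}}{\Gamma(\alpha)\zeta(\alpha)(1-\eta)}\,d\eta.\tag{10}$$

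For $\alpha'<\alpha$, the density $d\mu_{\alpha'}/d\mu_\alpha\propto(\ln\frac1\eta)^{\alpha'-\alpha}$ increases with $\eta$. This proves Theorem 1(ii).

## 4 Effective period

Put $\beta=-\ln\eta$, $Y=P(I-\eta P)^{-1}$ and $Z=\eta\,dY/d\eta$. Then

$$Y=P+\eta YP,\qquad Z=\eta(Y+Z)P.\tag{11}$$

Define $w_{ij}=P_{ij}/Y_{ij}$ and $\sigma_{ij}=Z_{ij}/Y_{ij}\ge0$. All entries of $Y$ and $YP$ are positive, so $0\le w_{ij}<1$. The geometric mean $W=\exp\langle\ln w\rangle$ satisfies

$$W=(1-\eta)2^{D(\eta)},\qquad\frac{d\ln W}{d\beta}=\langle\sigma\rangle.$$

Since $1-\eta\le W<1$, Eq. (3) defines a unique $n\ge1$, given by $\beta n=-\ln(1-W)$. Our task is to bound $\langle\sigma\rangle$ in terms of $W$.

### 4.1 An exponential inequality

Fix $i$ and $j$. By Eq. (11), the weights $c_k=\eta Y_{ik}P_{kj}$ satisfy

$$\sum_kc_k=Y_{ij}(1-w_{ij}),\qquad\sum_kc_k(1+\sigma_{ik})=Y_{ij}\sigma_{ij}.$$

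Jensen's inequality gives

$$\sum_k\eta Y_{ik}P_{kj}\,e^{\beta(1+\sigma_{ik})}\ge Y_{ij}(1-w_{ij})\,e^{\beta\sigma_{ij}/(1-w_{ij})}.$$

We now sum over $j$. Because $\eta e^\beta=1$, the left side becomes $\sum_kY_{ik}e^{\beta\sigma_{ik}}$, and so

$$\sum_jY_{ij}\Big[(1-w_{ij})e^{\beta\sigma_{ij}/(1-w_{ij})}-e^{\beta\sigma_{ij}}\Big]\le0.$$

The terms with $P_{ij}=0$ vanish, and the others have $Y_{ij}=P_{ij}/w_{ij}$. Averaging over $i$, we arrive at

$$\langle\Psi(w,\beta\sigma)\rangle\le0,\qquad\text{where}\quad\Psi(w,u)=\frac{(1-w)e^{u/(1-w)}-e^u}{w}.\tag{12}$$

### 4.2 Monotonicity

Expanding in powers of $u$,

$$\Psi(w,u)=-1+\sum_{m\ge2}\frac1{m!}\sum_{\ell=1}^{m-1}\frac{u^m}{(1-w)^\ell}.$$

For $u,v>0$, the Hessian of $u^mv^{-\ell}$ has positive diagonal entries and determinant $m\ell(m-\ell-1)u^{2m-2}v^{-2\ell-2}$, which is nonnegative for $\ell\le m-1$. Hence $\Psi$ is jointly convex on $0<w<1$, $u\ge0$.

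Equation (12) therefore implies $\Psi(\langle w\rangle,\beta\langle\sigma\rangle)\le0$. Taking logarithms, we see that $\Psi(w,u)\le0$ is equivalent to $u\le h(w)$, where

$$h(w)=-\frac{(1-w)\ln(1-w)}{w}=1-\sum_{k\ge1}\frac{w^k}{k(k+1)}.$$

The function $h$ is strictly decreasing, and $\langle w\rangle\ge W$ by the inequality of arithmetic and geometric means. Thus

$$\beta\langle\sigma\rangle\le h(\langle w\rangle)\le h(W).\tag{13}$$

It follows that

$$n+\beta\frac{dn}{d\beta}=\frac{W\langle\sigma\rangle}{1-W}\le\frac{Wh(W)}{\beta(1-W)}=n.$$

So $n$ is nonincreasing in $\beta$, and hence nondecreasing in $\eta$.

As $\eta\to1$ we have $D(\eta)\to\mathcal I$, and so $n=\ln\big(1-(1-\eta)2^{D}\big)/\ln\eta\to\nu$. Therefore $n(\eta)\le\nu$, which is Eq. (4).

### 4.3 Equality

Rings have constant effective period. Conversely, suppose that $n(\eta)$ is not strictly increasing, so that it equals a constant $n$ on some interval. Equality then holds in Eq. (13) on that interval, which forces $w_{ij}=W=1-\eta^n$ on every edge.

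Since $w_{ij}$ is a rational function of $\eta$, the number $n$ is an integer, and $Y_{ij}=P_{ij}/(1-\eta^n)$ holds identically on every edge. Comparing coefficients of $\eta^n$ gives $(P^{n+1})_{ij}=P_{ij}$ on every edge. Both matrices are stochastic, so $P^{n+1}=P$.

Let $d$ be the period of the chain. By the convergence theorem for periodic chains, as $m\to\infty$ the entry $(P^{mnd+1})_{ij}$ tends to $d\pi_j$ if $j$ lies in the cyclic class following that of $i$, and to zero otherwise. But $P^{mnd+1}=P$ for all $m$. Hence the network is a ring of $d$ layers.

For every other network, $1<n(\eta)<\nu$, so Eq. (4) is strict. For $n>1$, the quantity $(1-\eta^n)/(1-\eta)$ increases strictly in both $n$ and $\eta$. Thus $D$ is strictly increasing except on rings of one layer. This completes the proof of Theorem 2.

### 4.4 Power-law ceiling

The quantity $2^{-D_{\rm KL}}=\exp\langle\ln(\hat P_{ij}/P_{ij})\rangle$ is a weighted geometric mean, so it is concave in $\hat P$. For power-law memory, Eqs. (4) and (10) therefore give

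$$2^{-D_{\rm KL}}\ge\int\frac{1-\eta}{1-\eta^\nu}\,d\mu_\alpha=\frac1{\zeta(\alpha)}\sum_{m\ge0}(1+m\nu)^{-\alpha}.$$

This is Eq. (5). Rings attain it, because their ratio $\hat P_{ij}/P_{ij}$ equals the right side on every edge.

## 5 Undirected networks

### 5.1 Upper bound

Let $M$ be a positive stochastic matrix with $\pi_jM_{jk}=\pi_kM_{kj}$. For a distribution $p$, put $g=pM$. Then $(pM^2)_j/\pi_j=\sum_kM_{jk}\,g_k/\pi_k$, and concavity of the logarithm gives

$$\sum_jp_j\ln\frac{(pM^2)_j}{\pi_j}\ge\sum_kg_k\ln\frac{g_k}{\pi_k}\ge0.\tag{14}$$

Applying this to each row of $P$, we find $\langle\ln((PM^2)_{ij}/P_{ij})\rangle\ge-\ln\nu$.

We now extract such a square from $R=(1-\eta)(I-\eta P)^{-1}$. If $\nu=1$, then $D=0$ and Eq. (6) holds with equality. Otherwise, set $c=1/(\nu-1)$ and

$$M=\frac{P+cI}{1+c}\,\sqrt{1-\eta}\,\sum_{t\ge0}\binom{2t}{t}\Big(\frac{\eta P}4\Big)^t.$$

This matrix is a convex combination of all powers of $P$, with positive coefficients. It is therefore positive, stochastic and reversible, and $M^2=(P+cI)^2R/(1+c)^2$. The identity

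$$(1+\eta c)^2=(1-\eta\lambda)(1+2\eta c+\eta\lambda)+\eta^2(\lambda+c)^2$$

shows that $R=AI+BP+CM^2$, where

$$A=\frac{(1-\eta)(1+2\eta c)}{(1+\eta c)^2},\qquad B=\frac{\eta(1-\eta)}{(1+\eta c)^2},\qquad C=\frac{\eta^2(1+c)^2}{(1+\eta c)^2}.$$

In particular, $\hat P_\eta\ge AP+C\,PM^2$ entry by entry. The function $u\mapsto\ln(A+Ce^u)$ is convex and increasing, so Jensen's inequality gives $2^{-D}\ge A+C/\nu$. Writing $\kappa=\nu-1+\eta$, we have $A=(1-\eta)(1-\eta^2/\kappa^2)$ and $C=\eta^2\nu^2/\kappa^2$. Hence $A+C/\nu=1-\eta+\eta^2/\kappa$, which proves Eq. (6).

### 5.2 Sharpness

A complete bipartite network has $\nu=2$ and $D=\log(1+\eta)$, so it attains Eq. (6).

For large $\nu$ we use a result of Alon [15]. For infinitely many $N$, there is a triangle-free $k$-regular graph on $N$ nodes with $k=\Theta(N^{2/3})$, all of whose adjacency eigenvalues other than the largest are $O(N^{1/3})$ in absolute value.

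For such a graph, $\nu=N/k=\Theta(N^{1/3})$, and the nontrivial eigenvalues of $P$ have absolute value at most $\lambda_*=O(1/\nu)$. Moreover, $\operatorname{tr}P^2=\nu$ and $\operatorname{tr}P^3=0$. By Jensen's inequality, with the sum running over the eigenvalues of $P$,

$$2^{-D}\le\Big\langle\frac{\hat P_{ij}}{P_{ij}}\Big\rangle=\frac{\operatorname{tr}(P\hat P)}{\nu}=\frac{1-\eta}\nu\sum_\lambda\Big(\lambda^2+\eta\lambda^3+\frac{\eta^2\lambda^4}{1-\eta\lambda}\Big)\le1-\eta+\frac{\eta^2}\nu+\eta^2\lambda_*^2.$$

This matches Eq. (6) up to $O(\nu^{-2})$ and completes the proof of Theorem 3.

## 6 Other divergences

Let $\phi$ satisfy the hypothesis of Theorem 4. Let $U$ be the set of points other than $1$ at which $\phi$ is differentiable. By convexity, $U$ omits only countably many points of $(0,\infty)$.

### 6.1 Two weakly coupled modules

Choose $u_1,u_3<1<u_2,u_4$ in $U$. Choose positive $r_j$ such that

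$$r_1+r_2=r_3+r_4=r_1u_1+r_2u_2=r_3u_3+r_4u_4=1.$$

Define distributions on four nodes by $p_j=r_ju_j/2$ and, for $0<\theta<1$,

$$\pi^\theta=\big(\theta r_1,\ \theta r_2,\ (1-\theta)r_3,\ (1-\theta)r_4\big).$$

Let $K$ be the transition matrix that resamples within the current module, $\{1,2\}$ or $\{3,4\}$, according to $r$. Then $K^2=K$ and $pK=\pi^{1/2}$. For $0<\delta<1$, the matrix $Q_{jk}=(1-\delta)K_{jk}+\delta\pi^\theta_k$ is positive and reversible with respect to $\pi^\theta$.

We add a fifth node $0$ and take the symmetric weights

$$G_{jk}=\pi^\theta_jQ_{jk},\qquad G_{0j}=G_{j0}=\varepsilon p_j,\qquad G_{00}=\varepsilon^2\qquad(1\le j,k\le4).$$

As $\varepsilon\to0$, row $0$ of $P$ tends to $(0,p)$. Row $0$ of $\hat P_\eta$ tends to $(0,q_\eta)$, where $q_\eta=(1-\eta)p(I-\eta Q)^{-1}$. Also $P_{00}=\varepsilon/(1+\varepsilon)$ and

$$(1-\eta)P_{00}\le\hat P_{00}\le\max_kP_{k0}=O(\varepsilon),$$

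so the term $\hat P_{00}\,\phi(P_{00}/\hat P_{00})$ vanishes in the limit.

The hypothesis thus implies that $D_\phi(p\|q_\eta)$ is nondecreasing in $\eta$. It is therefore at most its limit $\Phi(\theta)=D_\phi(p\|\pi^\theta)$. Letting $\delta\to0$ sends $q_\eta$ to $(1-\eta)p+\eta\pi^{1/2}$. Then letting $\eta\to1$ gives $\Phi(\frac12)\le\Phi(\theta)$ for every $\theta$.

### 6.2 Solving for the divergence

Since each $u_j$ lies in $U$, the function $\Phi$ is differentiable at its minimizer $\frac12$. With $\chi(u)=\phi(u)-u\phi'(u)$, the condition $\Phi'(\frac12)=0$ reads

$$r_1\chi(u_1)+r_2\chi(u_2)=r_3\chi(u_3)+r_4\chi(u_4).$$

In other words, all chords of $\chi$ that join points of $U$ on opposite sides of $1$ have the same height $\chi_0$ at $u=1$. The slope $(\chi(u)-\chi_0)/(u-1)$ is therefore constant on $U$, and we may write $\chi(u)=a-cu$ there.

Then $(\phi/u)'=c/u-a/u^2$ almost everywhere. Since $\phi$ is locally Lipschitz and $\phi(1)=0$, integration gives $\phi(u)=c\,u\ln u-a(u-1)$. Convexity requires $c\ge0$, and the linear term does not contribute to $D_\phi$. This proves Theorem 4.
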